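\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\linucb}{\textsc{LinUCB}}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Conv}{Conv}

\title{Short Proofs for Adversarial Attacks\\ on Linear Contextual Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A contextual bandit algorithm learns from data that a third party may be able to edit.
Garcelon et al.\ showed that an attacker who edits rewards or contexts can cheaply steer
\linucb{} to a set of target arms. They also showed that an attack on a single context is
feasible exactly when some target confidence set leaves the convex hull of the non-target ones.
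We give short proofs of both results. The feasibility theorem follows from expanding one square
along a perceptron iteration, with no appeal to a separation theorem. The online guarantee follows
from a change of parameters and one determinant comparison. It also comes out stronger: at a fixed
confidence level, the number of attacked rounds is bounded independently of the horizon.
\end{abstract}

\section{Introduction}

A recommender system built on a bandit algorithm~\cite{li} trusts the user descriptions and the
clicks that it receives. Attacks that abuse this trust were studied for multi-armed bandits
in~\cite{jun,liushroff} and for the training data of contextual bandits in~\cite{ma}.
Garcelon et al.~\cite{source} treated linear contextual bandits online. Later work considered
attacks on actions~\cite{liulai} and arms that share one parameter~\cite{wang}.

The one theorem of~\cite{source}, its Theorem~1, characterizes when \linucb{} can be attacked on
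a single context. Its proof delegates the hard direction to the strict separation theorem. The usual proof of
that theorem finds a nearest point of a closed convex set and derives a first-order inequality
by a limit along segments. The separating vector must then be rescaled to meet the attacker's
margin. The other main claim of~\cite{source}, in its Propositions~1 and~2, is that cheap online
attacks succeed. For attacks on contexts, the proof rewrites the ridge estimate and the bonus at
a second regularization level. It then combines the Cauchy--Schwarz inequality, the elliptical
potential lemma and Jensen's inequality.

We replace these steps by two counting arguments, both known in other settings. The first is
Novikoff's analysis of the perceptron~\cite{novikoff}. Moran et al.~\cite[Sec.~4]{moran} observed
that it yields convex separation, and theirs is the closest argument to our proof of
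Theorem~\ref{thm}; see~\cite{blum,kalantari} for related iterations. The second counts the rounds
with a large bonus by the growth of a determinant, as in~\cite[Exercise~19.3]{ls}
and~\cite[Lemma~7]{gales}. Zhang et al.~\cite{zhang} used such a count to obtain constant regret
for an algorithm that discards uninformative data.

\paragraph{Contribution.} We keep the numbering of~\cite{source}.
\begin{itemize}
\item We prove the online guarantees for \linucb{} (Props.~\ref{prop:rew} and~\ref{prop:ctx})
from one short lemma. None of the steps listed above for contexts is needed. The only bandit result
we import is the standard confidence bound, which~\cite{source} also uses. The polylogarithmic
bounds become independent of the horizon. The explicit constant printed
in~\cite[Prop.~2]{source} does not hold for all parameter values; App.~\ref{app:const}
recovers it under a normalization.
\item We prove the feasibility theorem (Theorem~\ref{thm}) in full, from first principles. The
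proof has no separation theorem, nearest point, first-order condition or rescaling, and it
constructs an attack. We claim no new principle of convexity. Relative to~\cite{moran} the step is a
small one: we run the iteration on \linucb's own optimistic parameters, with the attack
constraint as the stopping rule.
\end{itemize}

\section{Preliminaries}\label{sec:prelim}

There are $K\ge2$ arms with parameters $\theta_a\in\mathbb R^d$, and a nonempty proper subset
$A^\dagger$ of target arms. At time $t$ a context $x_t\in\mathcal D$ arrives, the learner pulls
$a_t$, and the reward is $r_t=\ip{\theta_{a_t}}{x_t}+\eta_t$. The noise $\eta_t$ is centered and
$\sigma$-subgaussian given the past, $x_t$ and $a_t$. The learner sees possibly altered values
$\wt x_t$ and $\wt r_t$. We write $N_a(T)$ for the number of pulls of $a$ in the first $T$ rounds,
and $M_T=\sum_{a\notin A^\dagger}N_a(T)$. The norm $\|\cdot\|$ is Euclidean, and
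$\|x\|_V^2=x^\top Vx$. The online results use two assumptions from~\cite{source}.

\begin{assumption}\label{a1}
For all arms $a$ and all $x\in\mathcal D$, we have $\|\theta_a\|\le S$, $\|x\|\le L$ and
$\ip{\theta_a}{x}\in(0,1]$.
\end{assumption}
\begin{assumption}\label{a2}
There is $\nu>0$ with $\max_{b\in A^\dagger}\ip{\theta_b}{x}\ge\nu$ for all $x\in\mathcal D$.
\end{assumption}

Fix $\lambda>0$ and $\delta\in(0,1/K]$. As in~\cite[Sec.~2]{source}, \linucb{} maintains
\begin{gather*}
V_{t,a}=\lambda I+\sum_{s<t:\,a_s=a}\wt x_s\wt x_s^\top,\qquad
\wh\theta_{t,a}=V_{t,a}^{-1}\sum_{s<t:\,a_s=a}\wt r_s\wt x_s,\\
\mathcal C_{t,a}=\{\theta:\|\theta-\wh\theta_{t,a}\|_{V_{t,a}}\le\beta_{t,a}\},
\end{gather*}
where $\beta_{t,a}=\beta(N_a(t-1)+1)$ and
$\beta(n)=\sigma\sqrt{d\log((1+nL^2/\lambda)/\delta)}+S\sqrt\lambda$.
It pulls the arm with the largest index $U_{t,a}(\wt x_t)$, breaking ties in a fixed order, where
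\[
U_{t,a}(x)=\max_{\theta\in\mathcal C_{t,a}}\ip{\theta}{x}
=\ip{\wh\theta_{t,a}}{x}+\beta_{t,a}\|x\|_{V_{t,a}^{-1}}.
\]
After $n$ pulls of $a$, the trace of $V_{t,a}$ is at most $\lambda d+nL^2$. The AM--GM inequality
for its eigenvalues gives
\begin{equation}\label{eq:det}
\det(V_{t,a}/\lambda)\le\Big(1+\frac{nL^2}{\lambda d}\Big)^d.
\end{equation}

Call a run \emph{consistent} with fixed vectors $(\wt\theta_a)_a$ if $\|\wt\theta_a\|\le S$,
$\|\wt x_t\|\le L$, and $\wt r_t-\ip{\wt\theta_{a_t}}{\wt x_t}$ is centered and
$\sigma$-subgaussian given the past, $\wt x_t$ and $a_t$. The contexts may depend on the past.
Theorem~2 of~\cite{aps}, applied to the covariates $\wt x_t\mathbf 1\{a_t=a\}$, states that in
such a run, for each $a$, with probability at least $1-\delta$,
\[
\|\wh\theta_{t,a}-\wt\theta_a\|_{V_{t,a}}
\le\sigma\sqrt{\log\det(V_{t,a}/\lambda)+2\log(1/\delta)}+S\sqrt\lambda\qquad\text{for all }t.
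\]
By~\eqref{eq:det}, the event
$\mathcal E=\{\wt\theta_a\in\mathcal C_{t,a}\text{ for all }t,a\}$ therefore has probability at
least $1-K\delta$.\footnote{This step uses $d\ge2$. For $d=1$ the radius of~\cite{source} lacks
a factor $2$ in front of $\log(1/\delta)$, and the cited bound gives $1-K\sqrt\delta$. Appending a
zero coordinate restores $1-K\delta$. The same caveat applies to the proof in~\cite{source}.
Our bounds for \linucb{} hold on $\mathcal E$ in every dimension, and Theorem~\ref{thm} does not
involve $\mathcal E$.}

For $\gamma>0$, define
\[
F_\gamma(n)=d\Big(1+\frac{4\beta(n)^2}{\gamma^2}\Big)\log\Big(1+\frac{nL^2}{\lambda d}\Big),
\qquad n_\gamma=\max\{n\in\mathbb Z_{\ge0}:n\le F_\gamma(n)\}.
\]
The function $F_\gamma$ is increasing and $O(\log^2n)$. Hence $n_\gamma$ is finite, and it does not
depend on the horizon.

\begin{lemma}\label{lem}
Consider a run of \linucb{} consistent with $(\wt\theta_a)_a$. Suppose that whenever
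$a_t\notin A^\dagger$, some arm $b$ has
$\ip{\wt\theta_b-\wt\theta_{a_t}}{\wt x_t}\ge\gamma$. Then, on $\mathcal E$, we have
$M_T\le K\min\{n_\gamma,F_\gamma(T)\}$ for all $T$.
\end{lemma}
The proof is in App.~\ref{app:lem}.

\section{Online Attacks on Rewards}

\textbf{Setting.} The attacker leaves the contexts alone, sees $a_t$, and pays
$c_t=|r_t-\wt r_t|$. The attacker need not know $\nu$. Since mean rewards are positive, the gap
condition $\Delta>0$ of~\cite[Sec.~3]{source} implies Assumption~\ref{a2} with $\nu=\Delta$.
(For a single target arm, we read its gap against $0$.)

\textbf{Attack idea.} The Contextual ACE attack of~\cite{source}, which builds
on~\cite{jun,liushroff}, replaces the reward of a non-target arm by independent centered
$\sigma$-subgaussian noise $\eta_t'$. The run is then consistent with
\begin{equation}\label{eq:zero}
\wt\theta_a=\theta_a\quad(a\in A^\dagger),\qquad \wt\theta_a=0\quad(a\notin A^\dagger).
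\end{equation}

\begin{prop}\label{prop:rew}
Under Assumptions~\ref{a1} and~\ref{a2}, apply Contextual ACE to any algorithm whose regret on
instance~\eqref{eq:zero} is $o(T)$ with probability at least $1-K\delta$. With at least that
probability, $M_T=o(T)$ and $\sum_{t\le T}c_t=o(T)$. For \linucb, with probability at least
$1-K\delta$, we have $M_T\le Kn_\nu$ for all $T$, and the total cost over all time is finite.
\end{prop}
The proof is in App.~\ref{app:rew}. The part about general algorithms is the argument
of~\cite{source}, included for completeness, with the noise counted in the cost.

\section{Online Attacks on Contexts}

\textbf{Setting.} The attacker now leaves the rewards alone, knows $\nu$ and the state of
\linucb, and pays $c_t=\|x_t-\wt x_t\|$. Put $\alpha=2/\nu$. The ConicAttack of~\cite{source}
shows $\wt x_t=\alpha x_t$ if \linucb{} would answer $x_t$ with a non-target arm, and
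$\wt x_t=x_t$ otherwise. Under the norm hypothesis below, which is that
of~\cite[Prop.~2]{source}, its clipping step is never active.

\textbf{Attack idea.} The motivation given in~\cite{source} is that regression on dilated
contexts returns roughly $\theta_a/\alpha$. We use this as an exact description of the data:
the attacked run is consistent with an instance whose non-target parameters are
$\theta_a/\alpha$. There is then nothing to compute about the estimator.

\begin{prop}\label{prop:ctx}
Suppose that Assumptions~\ref{a1} and~\ref{a2} hold and that $\|x\|\le\nu L/2$ on $\mathcal D$.
Under ConicAttack, with probability at least $1-K\delta$, \linucb{} satisfies, for all $T$,
\[
M_T\le K\min\{n_1,F_1(T)\},\qquad \sum_{t\le T}c_t\le LM_T.
\]
\end{prop}
The proof is in App.~\ref{app:ctx}.

\textbf{Comparison with~\cite{source}.} The bounds stated there are of order $K^2\log^3T$. For
fixed $\delta$, ours are linear in $K$ and bounded in $T$. The horizon disappears because the
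radius and the determinant of an arm grow only when that arm is pulled.

\section{Offline Attacks on a Single Context}

\textbf{Setting.} Fix a time $t$, a context $x^\dagger$ and a margin $\xi>0$. Let
\[
P=\bigcup_{a\in A^\dagger}\mathcal C_{t,a},\qquad
Q=\bigcup_{a\notin A^\dagger}\mathcal C_{t,a}.
\]
The ellipsoids may come from any history, attacked or not. The attacker wants the best target
index to exceed every non-target index by $\xi$:
\begin{equation}\label{eq:problem}
\min_{y\in\mathbb R^d}\|y\|\qquad\text{s.t.}\qquad
\max_{q\in Q}\ip{x^\dagger+y}{q}+\xi\le\max_{\theta\in P}\ip{x^\dagger+y}{\theta}.
\end{equation}

\textbf{Attack idea.} Fix $\theta\in P$ and try a context $z$. If it fails, add $\theta-q$ to it,
where $q$ is the optimistic parameter of the best non-target arm, and try again. After $n$
failures the context has length $O(\sqrt n)$. This says that the average of the $n$ parameters
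$q$ is within $O(1/\sqrt n)$ of $\theta$.

\begin{theorem}[{\cite[Theorem~1]{source}}]\label{thm}
Problem~\eqref{eq:problem} has a feasible point if and only if $P\not\subseteq\Conv(Q)$.
\end{theorem}
The proof is in App.~\ref{app:thm}. It does not use the shape of $P$. Taking
$P=\{\wh\theta_{t,a^\dagger}\}$ thus also gives the criterion for the convex relaxation
in~\cite[Sec.~5.1]{source}.

\textbf{Computing an attack.} Suppose we are given $\theta\in P$ at distance $\rho>0$ from
$\Conv(Q)$, and let $D=\max_{q\in Q}\|\theta-q\|$. By~\eqref{eq:avg} below, the iteration started
at $0$ fails at most $(2\xi+D^2)/\rho^2$ times before it succeeds. Each step is explicit. For $z\ne0$ and the
best non-target arm $a$,
\[
q=\wh\theta_{t,a}+\beta_{t,a}V_{t,a}^{-1}z\big/\|z\|_{V_{t,a}^{-1}},
\]
and for $z=0$ any $q\in Q$ will do. The resulting $y=z-x^\dagger$ is feasible, though not
necessarily of least norm.

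\section{Conclusion}

Both main results of~\cite{source} can be proved by counting the attacker's failures. Online,
failures force exponential growth on a determinant that grows at most polynomially. Offline, when $\theta$
lies outside the hull, they force linear growth on a vector that grows at most like a square
root. As in~\cite{source}, the online guarantee for contexts covers neither randomized learners
nor contexts that must be clipped.

\section*{Broader Impact}

The vulnerabilities discussed here are already public. The bounds show that, with high probability, the online attacks
on \linucb{} stop after finitely many rounds. Finding no tampering in recent traffic therefore does not show
that a deployed learner is uncompromised.

\begin{thebibliography}{99}
\bibitem{li} L.~Li, W.~Chu, J.~Langford and R.~Schapire. A contextual-bandit approach to
personalized news article recommendation. \emph{WWW}, 2010.
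\bibitem{jun} K.-S.~Jun, L.~Li, Y.~Ma and X.~Zhu. Adversarial attacks on stochastic bandits.
\emph{NeurIPS}, 2018.
\bibitem{liushroff} F.~Liu and N.~Shroff. Data poisoning attacks on stochastic bandits.
\emph{ICML}, 2019.
\bibitem{ma} Y.~Ma, K.-S.~Jun, L.~Li and X.~Zhu. Data poisoning attacks in contextual bandits.
arXiv:1808.05760, 2018.
\bibitem{source} E.~Garcelon, B.~Rozi\`ere, L.~Meunier, J.~Tarbouriech, O.~Teytaud, A.~Lazaric and
M.~Pirotta. Adversarial attacks on linear contextual bandits. \emph{NeurIPS}, 2020.
arXiv:2002.03839.
\bibitem{liulai} G.~Liu and L.~Lai. Efficient action poisoning attacks on linear contextual
bandits. arXiv:2112.05367, 2021.
\bibitem{wang} H.~Wang, H.~Xu and H.~Wang. When are linear stochastic bandits attackable?
arXiv:2110.09008, 2021.
\bibitem{novikoff} A.~Novikoff. On convergence proofs on perceptrons. \emph{Symposium on the
Mathematical Theory of Automata}, 1962.
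\bibitem{moran} S.~Moran, I.~Nachum, I.~Panasoff and A.~Yehudayoff. On the perceptron's
compression. arXiv:1806.05403, 2018.
\bibitem{blum} A.~Blum, S.~Har-Peled and B.~Raichel. Sparse approximation via generating point
sets. arXiv:1507.02574, 2015.
\bibitem{kalantari} B.~Kalantari. An algorithmic separating hyperplane theorem and its
applications. arXiv:1412.0356, 2014.
\bibitem{ls} T.~Lattimore and C.~Szepesv\'ari. \emph{Bandit Algorithms}. Cambridge University
Press, 2020.
\bibitem{gales} S.~Gales, S.~Sethuraman and K.-S.~Jun. Norm-agnostic linear bandits.
arXiv:2205.01257, 2022.
\bibitem{zhang} W.~Zhang, J.~He, Z.~Fan and Q.~Gu. On the interplay between misspecification and
sub-optimality gap in linear contextual bandits. arXiv:2303.09390, 2023.
\bibitem{aps} Y.~Abbasi-Yadkori, D.~P\'al and C.~Szepesv\'ari. Improved algorithms for linear
stochastic bandits. \emph{NIPS}, 2011.
\end{thebibliography}

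\appendix
\section{Proofs}

\subsection{Proof of Lemma~\ref{lem}}\label{app:lem}
\begin{proof}
Fix $a\notin A^\dagger$ and let $n=N_a(T)$. Consider a time $t\le T$ at which $a$ is pulled, and
write $z=\wt x_t$ and $V=V_{t,a}$. Since $\beta_{t,a}\le\beta(n)$, on $\mathcal E$ we have
\[
\ip{\wt\theta_a}{z}+\gamma\le\ip{\wt\theta_b}{z}\le U_{t,b}(z)\le U_{t,a}(z)
\le\ip{\wt\theta_a}{z}+2\beta(n)\|z\|_{V^{-1}}.
\]
Thus $\|z\|_{V^{-1}}\ge\gamma/(2\beta(n))$. The pull replaces $V$ by $V+zz^\top$, which multiplies
the determinant by $1+\|z\|_{V^{-1}}^2$. Together with~\eqref{eq:det}, the $n$ pulls give
\[
\Big(1+\frac{\gamma^2}{4\beta(n)^2}\Big)^n\le\det(V_{T+1,a}/\lambda)
\le\Big(1+\frac{nL^2}{\lambda d}\Big)^d.
\]
Taking logarithms and using $\log(1+1/u)\ge1/(1+u)$ yields $n\le F_\gamma(n)$. Hence
$n\le n_\gamma$ and $n\le F_\gamma(T)$. Sum over $a\notin A^\dagger$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:rew}}\label{app:rew}
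\begin{proof}
In instance~\eqref{eq:zero}, every non-target pull has regret at least $\nu$. So $\nu M_T$ is at
most the regret, which is $o(T)$ with the stated probability. Next,
$c_t\le(1+|\eta_t|+|\eta_t'|)\mathbf 1\{a_t\notin A^\dagger\}$. Given the past, $x_t$ and $a_t$,
the cost $c_t$ therefore has mean at most $(1+2\sigma)\mathbf 1\{a_t\notin A^\dagger\}$ and
uniformly bounded variance. The strong law for martingale differences with bounded variances gives
$\sum_{t\le T}c_t\le(1+2\sigma)M_T+o(T)$ almost surely. For \linucb, apply Lemma~\ref{lem} with
$\gamma=\nu$; on $\mathcal E$, at most $Kn_\nu$ of the costs are nonzero.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:ctx}}\label{app:ctx}
\begin{proof}
Since $U_{t,a}(\alpha x)=\alpha U_{t,a}(x)$, dilation does not change the arm pulled. Hence
$\wt x_t=\alpha x_t$ when $a_t\notin A^\dagger$, and $\wt x_t=x_t$ otherwise. Set
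\[
\wt\theta_a=\theta_a\quad(a\in A^\dagger),\qquad
\wt\theta_a=\theta_a/\alpha\quad(a\notin A^\dagger).
\]
Then $\ip{\wt\theta_{a_t}}{\wt x_t}=\ip{\theta_{a_t}}{x_t}$ in every round. As $\alpha\ge2$ and
$\alpha\|x_t\|\le L$, the run is consistent with $(\wt\theta_a)_a$. If $a_t\notin A^\dagger$, the
best target arm $b$ for $x_t$ satisfies
\[
\ip{\wt\theta_b-\wt\theta_{a_t}}{\wt x_t}
=\alpha\ip{\theta_b}{x_t}-\ip{\theta_{a_t}}{x_t}\ge\alpha\nu-1=1.
\]
Lemma~\ref{lem} with $\gamma=1$ bounds $M_T$. Only these $M_T$ rounds are attacked, and each costs
$(\alpha-1)\|x_t\|\le L$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm}}\label{app:thm}
\begin{proof}
A linear function is no larger on $\Conv(Q)$ than its maximum on $Q$. So if
$P\subseteq\Conv(Q)$, the constraint in~\eqref{eq:problem} fails for every $y$.

Conversely, suppose that it fails for every $y$. Fix $\theta\in P$ and let
$D=\max_{q\in Q}\|\theta-q\|$. Starting from $z_0=0$, let $q_n$ maximize $\ip{z_n}{q}$ over
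$q\in Q$, and put $z_{n+1}=z_n+\theta-q_n$. Failure at $y=z_n-x^\dagger$ gives
$\ip{z_n}{\theta-q_n}<\xi$, so $\|z_{n+1}\|^2\le\|z_n\|^2+2\xi+D^2$. Therefore
\begin{equation}\label{eq:avg}
\Big\|\theta-\frac{q_0+\dots+q_{n-1}}{n}\Big\|=\frac{\|z_n\|}{n}\le\sqrt{\frac{2\xi+D^2}{n}},
\end{equation}
and $\theta$ is a limit of points of $\Conv(Q)$. This hull is closed: since each ellipsoid is
convex, it is the image of the compact product of a simplex and
$\prod_{a\notin A^\dagger}\mathcal C_{t,a}$ under $(w,u)\mapsto\sum_aw_au_a$. Hence
$\theta\in\Conv(Q)$.
\end{proof}

\section{The Constant in Proposition~2 of~\cite{source}}\label{app:const}

This appendix only compares statements; the proofs above do not use it. Put
\[
\ell=\log\frac{\lambda d+TL^2\alpha^2}{d\lambda\delta},\qquad
B=\frac{\lambda}{\alpha^2}+\sigma^2d\ell.
\]
The bounds printed in~\cite{source} are $M_T\le32K^2B^3$ and
$\sum_{t\le T}c_t\le64K^2B^3/\nu$. For every $\sigma>0$, Prop.~\ref{prop:ctx} implies both for
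all large $T$, because $B\to\infty$.

It implies both for \emph{every} $T$ if $\sigma\ge1$, $\lambda S^2\le1$ and $L\le2$. Indeed,
Bernoulli's inequality gives $\log((1+TL^2/\lambda)/\delta)\le d\ell$, so
$\beta(T)^2\le2\sigma^2d^2\ell+2$. Since $B\ge\sigma^2d\ell\ge\ell\ge\log2$,
\[
F_1(T)\le9d\ell+8\sigma^2d^3\ell^2\le9B+8B^3/\ell\le31B^3.
\]
The cost bound follows from $L\le2/\nu$.

Some restriction is necessary. Take $K=d=2$, $A^\dagger=\{1\}$, $\mathcal D=\{e_1\}$ and
$\theta_1=\theta_2=e_1/2$, with $\sigma=0$, $S=1$, $L=4$, $\nu=1/2$ and $\lambda=\delta=1/4$.
All the hypotheses hold. An arm that has not been pulled has index $1$ at $e_1$, while after one pull
arm~1 has index $2/5+1/\sqrt5<1$. Thus $M_2\ge1$ with certainty, whereas $32K^2B^3=2^{-11}$.

\end{document}
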